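\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Diag}{\operatorname{Diag}}
\newenvironment{pf}{\noindent{\bf Proof}.\ }{\hfill$\Box$\medskip}

\title{A Short Proof of L-Stationarity in Optimization\\ with Least Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the constraints of a nonlinear program cannot all be met, one may still minimize the objective among the points that violate them least. Dai and Zhang introduced the L-stationary condition for this problem and proved that it holds at the limits produced by a smoothing Fischer-Burmeister method, provided that the multipliers converge or a certain matrix is definite. We give a short proof of their theorem. Firstly, in the definite case we write down the multiplier explicitly, so that no multiplier rule or perturbation argument is needed. Secondly, we express smoothed stationarity and L-stationarity by one system of equations that is continuous up to the zero smoothing parameter, which settles the case of convergent multipliers. Finally, an example shows that the conclusion can fail when neither hypothesis holds.

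\vskip 12pt\noindent\textbf{Key words}: least constraint violation, L-stationary point, complementarity constraints, smoothing function.
\end{abstract}

\section{Introduction}

An optimization model may have inconsistent constraints and still call for a decision. Reporting infeasibility is then not enough: one wants a point that violates the constraints as little as possible and is best for the objective among all such points.

Chiche and Gilbert \cite{CG} showed that the augmented Lagrangian method solves the closest feasible problem when a convex quadratic program is infeasible. Dai and Zhang \cite{DZ} formulated the general model, reduced it to a mathematical program with complementarity constraints (MPCC), and proposed a smoothing method for it. In \cite{DZ2} they extended the augmented Lagrangian analysis to convex programs. Recently, Andrews, Carpentier and Sathya \cite{ACS} treated constraints with different priorities.

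The smoothing method belongs to the line of work of Facchinei, Jiang and Qi \cite{FJQ} and Fukushima and Pang \cite{FP}. The usual way to analyze such methods is to show that limits of smoothed derivatives are generalized derivatives, as in Xu, Ye and Zhang \cite{XYZ}. For complementarity constraints this is done by treating three index sets separately, both in \cite{DZ} and in the later work of Xu, Dai, Liu and Wang \cite[Theorem 3.2]{XDLW} on bilevel programs.

To describe the model, consider
\begin{equation}\label{nlp}
\min\ f(x)\quad{\rm s.t.}\quad Ax=b,\quad c(x)\ge0,
\end{equation}
where $f:\R^n\to\R$ is of class $C^1$, $A\in\R^{q\times n}$, $b\in\R^q$, and $c:\R^n\to\R^p$ has concave components of class $C^2$. We write $\J c$ for the Jacobian of $c$ and $[\,\cdot\,]_+$ for the componentwise positive part.

\begin{definition}[\cite{DZ}]
The problem with least constraint violation associated with \eqref{nlp} is
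\begin{equation}\label{lcv}
\min\ f(x)\quad{\rm s.t.}\quad x\in{\rm Argmin}\,\theta,
\qquad\mbox{where}\quad
\theta(x)=\tfrac12\|Ax-b\|^2+\tfrac12\|[-c(x)]_+\|^2 .
\end{equation}
\end{definition}

For instance, take no equality constraints and
\begin{equation}\label{ex}
f(x)=x_1^2+(x_2-1)^2,\qquad c(x)=(x_1-1,\ -x_1-1,\ 1+x_2,\ 1-x_2)^T .
\end{equation}
The first two constraints contradict each other, the minimizers of $\theta$ form the segment $\{0\}\times[-1,1]$, and \eqref{lcv} has the solution $(0,1)$ with value $0$.

The main theorem of \cite{DZ} says that limits of the smoothing method are L-stationary. It comes in two forms: Theorem 4.2 there concerns stationary points with convergent multipliers, and Theorem 4.3 concerns local minimizers under a definiteness hypothesis. Its companion, Theorem 3.3, says that L-stationarity is necessary for optimality under the same hypothesis. We prove all three from the definitions, using only the inversion of a matrix and the compactness of a cube. All statement numbers and comparisons refer to the arXiv version of \cite{DZ}.

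Section 2 recalls the L-stationary condition and proves its necessity. Section 3 proves the main theorem (Theorem \ref{main}) and returns to example \eqref{ex} to test its hypotheses. Section 4 compares the argument with the original one.

\section{The L-Stationary Condition for Convex Nonlinear Programming}

For $w=(x,u,y,z)\in\R^n\times\R^q\times\R^p\times\R^p$, put
\[
G(w)=\begin{bmatrix}A^Tu+\J c(x)^Ty\\ Ax-b+u\\ c(x)+y-z\end{bmatrix},
\qquad
\Phi=\{w:\ G(w)=0,\ 0\le y\perp z\ge0\}.
\]
The variables $u,y,z$ are called $y^E,y^I,z^I$ in \cite{DZ}. Complementarity and the last two blocks of $G(w)=0$ say that $u=b-Ax$, $y=[-c(x)]_+$ and $z=[c(x)]_+$. The first block then says that $\nabla\theta(x)=0$. Since $\theta$ is convex, \eqref{lcv} is equivalent to the MPCC
\begin{equation}\label{mpcc}
\min\ f(x)\quad{\rm s.t.}\quad w\in\Phi .
\end{equation}
For a vector of weights $v\in\R^p$, define
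\begin{equation}\label{M}
M(w,v)=A^TA+\J c(x)^T\Diag(v)\J c(x)-\sum_{i=1}^p y_i\nabla^2c_i(x).
\end{equation}
For $w\in\Phi$, let
\[
\alpha=\{i:y_i=0<z_i\},\qquad \beta=\{i:y_i=0=z_i\},\qquad \gamma=\{i:y_i>0=z_i\}.
\]

\begin{definition}[{\cite[Definition 3.1]{DZ}}]\label{defL}
A point $w\in\Phi$ is L-stationary with multiplier $\lambda\in\R^n$ if $\nabla f(x)=M(w,v)\lambda$ for some $v\in[0,1]^p$ with $v_i=0$ on $\alpha$ and $v_i=1$ on $\gamma$.
\end{definition}

In \cite{DZ} this is written $(x,\lambda)\in\mathcal S^*$. Let $\mathbf 1_\gamma$ be the indicator vector of $\gamma$, and set
\[
M_0(w)=M(w,\mathbf 1_\gamma)=A^TA+\J c_\gamma(x)^T\J c_\gamma(x)-\sum_{i=1}^p y_i\nabla^2c_i(x).
\]
The definiteness hypothesis of \cite[Theorems 3.3 and 4.3]{DZ} is that $-M_0(w)$ is negative definite.

\begin{theorem}\label{nec}
Every $w\in\Phi$ with $M_0(w)$ nonsingular is L-stationary. In particular, every local minimizer of \eqref{mpcc} with $M_0(w)$ positive definite is L-stationary.
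\end{theorem}
\begin{pf}
Take $v=\mathbf 1_\gamma$ and $\lambda=M_0(w)^{-1}\nabla f(x)$ in Definition \ref{defL}.
\end{pf}

The second assertion is \cite[Theorem 3.3]{DZ}. The next proposition explains why minimality plays no part in its proof. It is not needed for the main theorem.

\begin{proposition}\label{single}
If $w^*\in\Phi$ and $M_0(w^*)$ is positive definite, then ${\rm Argmin}\,\theta=\{x^*\}$. Hence $x^*$ solves \eqref{lcv} for every objective $f$.
\end{proposition}
\begin{pf}
At $w^*$ we have $\gamma=\{i:c_i(x^*)<0\}$. Let $\varphi(x)=\frac12\|Ax-b\|^2+\frac12\sum_{i\in\gamma}c_i(x)^2$. Then $\theta\ge\varphi$ near $x^*$, with equality at $x^*$. Moreover $\nabla\varphi(x^*)=\nabla\theta(x^*)=0$ and $\nabla^2\varphi(x^*)=M_0(w^*)$. Thus $x^*$ is a strict local minimizer of $\varphi$, and therefore of $\theta$. By convexity it is the only minimizer of $\theta$.
\end{pf}

\section{Convergence of the Smoothing Fischer-Burmeister Function Method}

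For $\varepsilon\ge0$, the smoothing Fischer-Burmeister function (see Kanzow \cite{K}) is
\[
\psi_\varepsilon(s,t)=s+t-\sqrt{s^2+t^2+2\varepsilon^2}.
\]
It is jointly continuous in $(\varepsilon,s,t)$, and squaring shows that
\begin{equation}\label{zero}
\psi_\varepsilon(s,t)=0\quad\Longleftrightarrow\quad s\ge0,\quad t\ge0,\quad st=\varepsilon^2 .
\end{equation}
Let $\Psi_\varepsilon(y,z)$ have components $\psi_\varepsilon(y_i,z_i)$. The method replaces \eqref{mpcc} by
\[
({\rm P}_\varepsilon)\qquad \min\ f(x)\quad{\rm s.t.}\quad
w\in\Phi(\varepsilon):=\{w:\ G(w)=0,\ \Psi_\varepsilon(y,z)=0\}
\]
and lets $\varepsilon\searrow0$. By \eqref{zero}, $\Phi(0)=\Phi$.

\begin{definition}[{\cite[Definition 4.1]{DZ}}]\label{defS}
For $\varepsilon>0$, a point $w\in\Phi(\varepsilon)$ is stationary for ${\rm P}_\varepsilon$ with multiplier $\lambda\in\R^n$ if $\nabla f(x)=M(w,v)\lambda$, where $v_i=\partial_t\psi_\varepsilon(y_i,z_i)$.\footnote{The term $A^TA$ is printed as $AA^T$ in that definition. The dimensions require $A^TA$, and so does the calculation in Remark \ref{kkt}.}
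\end{definition}

Definitions \ref{defL} and \ref{defS} prescribe the weights in different ways. Both prescriptions amount to the same equation, and this equation does not contain $\varepsilon$.

\begin{lemma}\label{one}
Let $\varepsilon\ge0$ and $w\in\Phi(\varepsilon)$. Then $w$ is stationary for ${\rm P}_\varepsilon$ (when $\varepsilon>0$), or L-stationary (when $\varepsilon=0$), with multiplier $\lambda$ if and only if some $v\in[0,1]^p$ satisfies
\begin{equation}\label{sys}
\nabla f(x)=M(w,v)\lambda,\qquad (y_i+z_i)\,v_i=y_i\quad(i=1,\dots,p).
\end{equation}
\end{lemma}
\begin{pf}
If $\varepsilon=0$, the last $p$ equations say that $v_i=0$ on $\alpha$ and $v_i=1$ on $\gamma$, and they are void on $\beta$. If $\varepsilon>0$, then $y_i,z_i>0$ and the square root in $\psi_\varepsilon(y_i,z_i)$ equals $y_i+z_i$. Hence $\partial_t\psi_\varepsilon(y_i,z_i)=y_i/(y_i+z_i)$, which lies in $[0,1]$ and is the unique solution of $(y_i+z_i)v_i=y_i$.
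\end{pf}

\begin{theorem}\label{main}
Let $\varepsilon_k>0$, $\varepsilon_k\to0$, and let $w^k\in\Phi(\varepsilon_k)$ converge to $w^*$. Then $w^*\in\Phi$, and the following hold.
\begin{itemize}
\item[{\rm(a)}] If $w^k$ is stationary for ${\rm P}_{\varepsilon_k}$ with multiplier $\lambda^k$ and $\lambda^k\to\lambda^*$, then $w^*$ is L-stationary with multiplier $\lambda^*$.
\item[{\rm(b)}] If $M_0(w^*)$ is nonsingular, then $w^*$ is L-stationary with multiplier $M_0(w^*)^{-1}\nabla f(x^*)$.
\end{itemize}
\end{theorem}
\begin{pf}
By continuity $G(w^*)=0$ and $\Psi_0(y^*,z^*)=0$, so $w^*\in\Phi$.

(a) By Lemma \ref{one}, $(w^k,\lambda^k,v^k)$ solves \eqref{sys} for some $v^k\in[0,1]^p$. Let $v^*\in[0,1]^p$ be a cluster point of $\{v^k\}$. The equations \eqref{sys} are continuous in $(w,\lambda,v)$, so $(w^*,\lambda^*,v^*)$ solves them. By Lemma \ref{one} with $\varepsilon=0$, this is the assertion.

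(b) Take $v=\mathbf 1_\gamma$ in Definition \ref{defL}.
\end{pf}

A point of an outer limit as $\varepsilon\searrow0$ is by definition a limit along some sequence $\varepsilon_k\searrow0$. Thus (a) is \cite[Theorem 4.2]{DZ}. Part (b) contains \cite[Theorem 4.3]{DZ}, which assumes in addition that each $w^k$ is a local minimizer of ${\rm P}_{\varepsilon_k}$ and that $M_0(w^*)$ is positive definite. The proof uses neither the concavity nor the inconsistency of the constraints, and it does not depend on the supplementary remarks below.

\begin{remark}\label{kkt}\rm
Definition \ref{defS} describes exactly the KKT points of ${\rm P}_\varepsilon$, by the following elimination, which is essentially that of \cite{DZ}. Attach multipliers $\lambda,\mu,\nu$ to the blocks of $G$ and $\xi$ to $\Psi_\varepsilon$. Write $J=\J c(x)$ and $V=\Diag(v)$ with $v_i=y_i/(y_i+z_i)$, so that $\J_z\Psi_\varepsilon=V$ and $\J_y\Psi_\varepsilon=I-V$. The KKT equations for $u,y,z$ are
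\[
A\lambda+\mu=0,\qquad J\lambda+\nu+(I-V)\xi=0,\qquad -\nu+V\xi=0 .
\]
They hold if and only if $\mu=-A\lambda$, $\xi=-J\lambda$ and $\nu=-VJ\lambda$. The KKT equation for $x$ then becomes $\nabla f(x)=M(w,v)\lambda$. Hence (a) says that the outer limit of the KKT-point mapping, multipliers included, consists of L-stationary points.
\end{remark}

\begin{remark}\rm
The original proof of (b) obtains its multiplier as a cluster point of multipliers of the problems ${\rm P}_{\varepsilon_k}$. This extra information is easily recovered. Suppose that $M_0(w^*)$ is positive definite. Let $v^k_i=y_i^k/(y_i^k+z_i^k)$, and let $\bar v^k$ agree with $v^k$ on the index set $\gamma$ of $w^*$ and vanish elsewhere. Then $\bar v^k\to\mathbf 1_\gamma$ and
\[
M(w^k,v^k)\succeq M(w^k,\bar v^k)\to M_0(w^*).
\]
So $\lambda^k=M(w^k,v^k)^{-1}\nabla f(x^k)$ is defined for large $k$ and is bounded, and (a) applies along each of its convergent subsequences.
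\end{remark}

We now show that the hypotheses of (a) and (b) cannot both be dropped, even for global minimizers. In example \eqref{ex}, let $w\in\Phi(\varepsilon)$ with $\varepsilon>0$. The equation $\J c(x)^Ty=0$ gives $y_1=y_2$ and $y_3=y_4$. Since $c_i(x)=\varepsilon^2/y_i-y_i$, we get $c_1(x)=c_2(x)$ and $c_3(x)=c_4(x)$, that is, $x=0$. If $\tau>0$ solves $\tau(1+\tau)=\varepsilon^2$, then $\Phi(\varepsilon)$ consists of the single point
\[
x=0,\qquad y=(1+\tau,\,1+\tau,\,\tau,\,\tau),\qquad z=(\tau,\,\tau,\,1+\tau,\,1+\tau).
\]
This point is the global minimizer of ${\rm P}_\varepsilon$. It is also stationary, with
\[
\nabla f(0)=(0,-2)^T,\qquad M(w,v)=\frac{2}{1+2\tau}\Diag(1+\tau,\,\tau),\qquad
\lambda=\Big(0,\,-\frac{1+2\tau}{\tau}\Big)^T .
\]
As $\varepsilon\searrow0$ the multiplier diverges, and $w$ tends to the point $w^*$ with $x^*=0$, $y^*=(1,1,0,0)$ and $z^*=(0,0,1,1)$. The only admissible weight at $w^*$ is $v=(1,1,0,0)$, and $\nabla f(0)$ is not in the range of $M(w^*,v)=\Diag(2,0)$. Therefore $w^*$ is not L-stationary.

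\begin{remark}\rm
In this example $f$ has bounded level sets, yet the optimal value of ${\rm P}_\varepsilon$ is $1$ for every $\varepsilon>0$ and $0$ for $\varepsilon=0$. Also, $\Phi(\varepsilon)$ converges to a proper subset of $\Phi$. Hence the set convergence and the continuity of the optimal value asserted in Corollary 4.1 and Theorem 4.1 of the arXiv version of \cite{DZ} need further assumptions. The main theorem does not rely on them.
\end{remark}

\section{Discussions}

The simplification is greatest under the definiteness hypothesis. In \cite{DZ}, the necessity of L-stationarity is derived from a Fritz John rule for Lipschitz programs, the Clarke Jacobian of the minimum function and an elimination of multipliers. The convergence of local minimizers is derived from the persistence of definiteness along the sequence, a rank computation for a $4\times4$ block Jacobian, the Lagrange multiplier rule and a passage to a cluster point of the multipliers. Here both arguments are replaced by the formula $\lambda=M_0(w)^{-1}\nabla f(x)$, under weaker assumptions.

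For convergent multipliers the original proof was already short, and the gain is smaller. The ratio $y_i/(y_i+z_i)$ and the use of its boundedness are taken from \cite{DZ}, and are standard in the analysis of smoothing methods. What we add is the observation that, once the denominator is cleared, the formula for this ratio is also the definition of the L-stationary weights. No limit then has to be computed on the separate index sets, and the set convergence result \cite[Lemma 4.2]{DZ} is not needed.

The proof also shows how far the theorem reaches. By Proposition \ref{single}, definiteness leaves only one point of least violation. When there are several, example \eqref{ex} shows that the smoothed constraints may select one of them without regard to the objective. It would be useful to know how much the constraints of ${\rm P}_\varepsilon$ must be relaxed, relative to $\varepsilon$, for the objective to make this selection.

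\begin{thebibliography}{99}

\bibitem{ACS} R. Andrews, J. Carpentier and A. Sathya, {\sl Infeasible optimization problems and the hierarchical augmented Lagrangian method in imitation learning}, arXiv:2606.00730, 2026.

\bibitem{CG} A. Chiche and J. Ch. Gilbert, {\sl How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem}, J. Convex Anal., 23 (2016), 425--459.

\bibitem{DZ} Y. H. Dai and L. Zhang, {\sl Optimization with least constraint violation}, arXiv:2010.02493, October 2020. A revised version appeared in CSIAM Trans. Appl. Math., 2 (2021), 551--584.

\bibitem{DZ2} Y. H. Dai and L. Zhang, {\sl The augmented Lagrangian method can approximately solve convex optimization with least constraint violation}, Math. Program., 200 (2023), 633--667.

\bibitem{FJQ} F. Facchinei, H. Jiang and L. Qi, {\sl A smoothing method for mathematical programs with equilibrium constraints}, Math. Program., 85 (1999), 107--134.

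\bibitem{FP} M. Fukushima and J. S. Pang, {\sl Convergence of a smoothing continuation method for mathematical programs with complementarity constraints}, in Ill-posed Variational Problems and Regularization Techniques, Lecture Notes in Economics and Mathematical Systems, Vol. 477, Springer, 1999.

\bibitem{K} C. Kanzow, {\sl Some noninterior continuation methods for linear complementarity problems}, SIAM J. Matrix Anal. Appl., 17 (1996), 851--868.

\bibitem{XDLW} M. Xu, Y. H. Dai, X. W. Liu and B. Wang, {\sl Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings}, arXiv:2408.09661, 2024.

\bibitem{XYZ} M. Xu, J. J. Ye and L. Zhang, {\sl Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs}, SIAM J. Optim., 25 (2015), 1388--1410.

\end{thebibliography}
\end{document}
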